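# Model averaging with exponentially many candidate models for high-dimensional regression with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the choice of weights in $[0,1]^S$ for averaging $S$ inverse-probability-weighted least squares fits. The asymptotic optimality theorem of Xie, Yan and Tang (2021) requires $S=o(n^{1/4})$. We show that $S$ may be exponentially large when the smallest model dimension $p_{\min}$ dominates $\log S$. The design is arbitrary. We assume homoscedastic errors, a signal of bounded average size, estimated propensities bounded away from zero, and candidate models formed without using the responses. For sub-Gaussian errors, a weighted Rice criterion is asymptotically optimal for the weighted in-sample loss whenever the oracle loss is $o(n)$ and dominates $n\{\log(2S)/p_{\min}\}^{2/3}$. A Mallows criterion with a sufficiently accurate variance estimator removes the $o(n)$ restriction. Any error moment above the second suffices if the exponent $2/3$ is reduced. For $S\ge n^2$ models of common dimension $o(\min\{n,n^{3/4}(\log S)^{1/4}\})$, no method can lower the sub-Gaussian threshold, capped at $n$, in the worst case over designs.

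**Key words and phrases:** Asymptotic optimality; High-dimensional data; Minimax lower bound; Missing at random; Model averaging; Nonnegative weights.

## 1. Introduction

A model-averaging method is called asymptotically optimal if its loss divided by the oracle loss, the smallest loss over the allowed weights, tends to one. For weights summing to one, this property was studied by Hansen (2007), Wan et al. (2010), Hansen and Racine (2012) and Zhang (2021). Nonasymptotic bounds for such weights were given by Bellec (2018), Peng (2025), Wan et al. (2025) and Yu et al. (2026). Peng (2026) found the minimax excess loss, which is of order $\{n\log(eS/\sqrt n)\}^{1/2}$ for large $S$.

For high-dimensional data, Ando and Li (2014) divided the predictors into groups, fitted one model to each group, and dropped the requirement that the weights sum to one. The weights may then sum to as much as $S$, and the preceding bounds no longer apply. For unrestricted weights, the classical price of aggregation is of order $S$ (Tsybakov, 2003), which gives no information when $S\ge n$. Peng (2026) treated unrestricted combinations of affine estimators under a stable-rank condition. Chen et al. (2023) studied nonnegative combinations of nested least squares fits.

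Model averaging with responses missing at random was considered by Wei et al. (2021) and, in high dimensions, by Xie et al. (2021). The latter authors combined the weight set $[0,1]^S$ with a weighted delete-one cross-validation (WDCV) criterion. Their Theorem 1 proves asymptotic optimality when, among other conditions,
$$S^{2+1/G}\|\mu\|/\xi_n\to0. \tag{1.1}$$
Here $\mu$ is the mean vector, $\xi_n$ is the smallest risk, and the errors have $4G$ moments. Since $\xi_n=O(\|\mu\|^2)=O(n)$, this forces $S=o(n^{1/4})$. The predictors may be exponentially many, but nearly all must be discarded before averaging.

This paper keeps their loss, candidate estimators and weight set, and changes the weight criterion. Under the assumptions of Section 3 with sub-Gaussian errors, we replace (1.1) by the requirement that the oracle loss dominate
$$n\{\log(2S)/p_{\min}\}^{2/3}.$$
We also need either an oracle using $o(n)$ degrees of freedom, which is automatic if its loss is $o(n)$, or an accurate variance estimator. Thus all predictors can be kept, provided that they are placed in sufficiently large groups. A lower bound shows that the threshold is sharp for $S\ge n^2$ equal-sized models, over the range of sizes stated in the abstract. To our knowledge, neither the threshold nor the lower bound has appeared before.

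Several ingredients are borrowed. The criteria are weighted forms of those of Rice (1984) and Mallows (1973). The idea that sign constraints can act as regularization is due to Breiman (1996), Meinshausen (2013) and Slawski and Hein (2013). The benefit of large blocks is known for orthogonal blocks (Cavalier and Tsybakov, 2001). Our complexity measure follows Birgé and Massart (2001), and the lower bound uses Assouad's hypercube method.

Section 2 describes the method, Section 3 states the results, and Section 4 gives two examples. Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2. Method

Let $Y_i=\mu_i+\varepsilon_i$ for $i=1,\ldots,n$, where $\mu_i=E(Y_i\mid X_i)$ and $X_i\in\mathbb R^p$. The mean need not be linear or sparse. Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise, and let $\mathcal F$ be the $\sigma$-field generated by all $(X_i,\delta_i)$. The estimated propensities $\hat\pi_i$ may be any $\mathcal F$-measurable quantities, such as the penalized likelihood estimates of Xie et al. (2021). Write $\widehat W=\mathrm{diag}(\delta_i/\hat\pi_i)$.

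**(1) Candidate models**

Take $S$ groups of predictors, chosen without using the responses. The groups may overlap. Let $X_s$ be the design matrix of group $s$, and let $H_s$ be the orthogonal projection onto the column space of $\widehat W^{1/2}X_s$. Denote its rank by $p_s\ge1$, and put $p_{\min}=\min_sp_s$. The averaged fit is
$$\hat\mu(\omega)=\sum_{s=1}^S\omega_sX_s(X_s^\top\widehat WX_s)^{-}X_s^\top\widehat WY,\qquad \omega\in\mathcal W=[0,1]^S.$$
As in Xie et al. (2021), the loss is
$$L(\omega)=\{\mu-\hat\mu(\omega)\}^\top\widehat W\{\mu-\hat\mu(\omega)\}.$$
Let $\omega_*$ minimize $L$ over $\mathcal W$, and write $L_*=L(\omega_*)$.

**(2) Choice of weights**

Define the weighted degrees of freedom by
$$d_s=\mathrm{tr}(\widehat WH_s),\qquad D(\omega)=\sum_s\omega_sd_s,\qquad t(\omega)=D(\omega)/T,\qquad T=\mathrm{tr}(\widehat W).$$
Let $\mathrm{RSS}(\omega)=\{Y-\hat\mu(\omega)\}^\top\widehat W\{Y-\hat\mu(\omega)\}$. The weighted Rice and Mallows weights are
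$$\hat\omega_R\in\mathop{\arg\min}_{\omega\in\mathcal W,\ t(\omega)\le1/4}\frac{\mathrm{RSS}(\omega)}{1-2t(\omega)},\qquad
\hat\omega_M\in\mathop{\arg\min}_{\omega\in\mathcal W}\{\mathrm{RSS}(\omega)+2\hat\sigma^2D(\omega)\},$$
where $\hat\sigma^2$ is any estimator of the error variance. Both programs are convex. The first needs no variance estimator.

The WDCV weights $\hat\omega_{CV}$ minimize $\mathrm{WCV}(\omega)$ over $\mathcal W$. This criterion is $\mathrm{RSS}(\omega)$ with each candidate fit replaced by its delete-one version.

## 3. Asymptotic properties

We impose the following conditions, in which $\sigma,C_0,C_1,C_2$ are fixed positive constants. For the asymptotic statements, Assumptions 1 and 2 need only hold with probability tending to one.

**Assumption 1.** $C_0\le\hat\pi_i\le1$ for all respondents, and $\sum_i\delta_i\ge C_0n/2$.

**Assumption 2.** $\mu^\top\widehat W\mu\le C_1n$.

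**Assumption 3.** Given $\mathcal F$, the errors are independent with mean zero and variance $\sigma^2$. One of the following holds for all $i$:

- (a) $E\{\exp(\varepsilon_i^2/C_2)\mid\mathcal F\}\le2$;
- (b) $E(|\varepsilon_i|^m\mid\mathcal F)\le C_2$ for a fixed $m>2$;
- (c) $E(\varepsilon_i^4\mid\mathcal F)\le C_2$.

Assumption 3 is where missingness at random enters. We place no condition on eigenvalues or leverages. Because the loss is itself defined through $\widehat W$, the propensity model need not be correct.

Let $\rho_n$ be the positive solution of $\sum_s\exp(-\rho_np_s)=1/2$. Then
$$(\log2)/n\le\rho_n\le\log(2S)/p_{\min},$$
with equality on the right if all models have the same dimension. Define
$$\psi_n=\begin{cases}n\rho_n^{2/3}&\text{under 3(a)},\\ n\rho_n^{(2m-4)/(3m+2)}&\text{under 3(b)},\\ (nS)^{1/2}&\text{under 3(c)}.\end{cases}\tag{3.1}$$
If several cases apply, any of the corresponding values may be used.

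**Theorem 1.** *Suppose that Assumptions 1–3 hold. For each $\alpha\in(0,1)$ there are $c,M>0$, depending only on $\alpha$ and the constants in the assumptions, with the following property. If $\psi_n\le cn$, then with probability at least $1-\alpha$ given $\mathcal F$,*
$$L(\hat\omega_R)^{1/2}\le\min_{\omega\in\mathcal W,\ t(\omega)\le1/4}\left\{\frac{L(\omega)}{1-2t(\omega)}\right\}^{1/2}+M\psi_n^{1/2},\tag{3.2}$$
$$L(\hat\omega_M)^{1/2}\le L_*^{1/2}+M\psi_n^{1/2}+Mn^{1/2}|\hat\sigma^2-\sigma^2|.\tag{3.3}$$
*If $\psi_n=o_p(L_*)$ as $n\to\infty$, then the following hold.*

*(i) $L(\hat\omega_R)/L_*\to1$ in probability, provided that $t(\omega_*)=o_p(1)$. This proviso holds whenever $L_*=o_p(n)$ or $\sum_sp_s=o_p(n)$.*

*(ii) $L(\hat\omega_M)/L_*\to1$ in probability, provided that $n(\hat\sigma^2-\sigma^2)^2=o_p(L_*)$.*

For example, divide $\exp(n^v)$ predictors into groups of rank about $n^u$, where $0<v<u<1$. Under 3(a), $\psi_n$ is of order $n^{1-2(u-v)/3}$, and the oracle may use every group. Under 3(b), $\psi_n=o(n)$ whenever $\log(2S)=o(p_{\min})$. Exponentially many models are therefore allowed under weaker moment conditions than those of Xie et al. (2021).

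Informally, the exponent $2/3$ arises as follows. Nonnegative weights cannot cancel one another's degrees of freedom, so a fit with loss $L$ has $\sum_s\omega_s$ of order at most $(nL)^{1/2}/p_{\min}$. The random error of the criterion is of order $(n\log S\sum_s\omega_s)^{1/2}$. This is smaller than $L$ once $L$ dominates $n(\log S/p_{\min})^{2/3}$.

Under 3(a) or 3(b), the proof is uniform over $[0,\infty)^S$. Inequalities (3.2) and (3.3) then hold for any compact set of nonnegative weights containing the origin, even one that depends on the responses.

For sufficiently large models, the condition $\psi_n=o_p(L_*)$ need not be assumed.

**Corollary 1.** *Suppose that Assumptions 1, 2 and 3(a) hold, and that $\mu^\top\widehat W\mu/n$ is bounded away from zero. If $n^{3/4}\{\log(2S)\}^{1/4}=o_p(p_{\min})$, then $\psi_n=o_p(L_*)$.*

The next theorem shows that neither the threshold in case (a) nor the size condition in Corollary 1 can be lowered in order.

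**Theorem 2.** *Let $S\ge n^2$ and $p_0=o(\min\{n,n^{3/4}(\log S)^{1/4}\})$, and put*
$$\bar\psi_n=n\min\{1,\log(2S)/p_0\}^{2/3}.$$
*Let all responses be observed, with $\widehat W=I$ and independent $N(0,1)$ errors. For each $B>0$ there is $c_B>0$ such that, for all large $n$, one can find $S$ groups of rank $p_0$ and a finite set $\mathcal M$ of mean vectors with the following properties.*

*(i) Every $\mu\in\mathcal M$ has $n\le\|\mu\|^2\le(B+2)n$ and $L_*\ge B\bar\psi_n$.*

*(ii) Every rule $\tilde\omega$ for choosing weights, even one that knows the variance, satisfies*
$$\max_{\mu\in\mathcal M}\Pr\{L(\tilde\omega)\ge(1+c_B)L_*\}\ge0.9.$$

Thus $\psi_n=o_p(L_*)$ cannot be weakened to $L_*\ge B\psi_n$, however large $B$ is. Moreover, if $\log S/p_0$ is bounded away from zero in this range, optimality can be unattainable even when $L_*$ is of order $n$.

The same argument also gives a result for the original WDCV weights. Let $h^s_{ii}$ be the diagonal entries of $H_s$, and put $\bar h=\sum_s\max_ih^s_{ii}$.

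**Theorem 3.** *Suppose that Assumptions 1, 2 and 3(c) hold and that all $h^s_{ii}\le1/2$. If $(nS)^{1/2}+n\bar h^2=o_p(L_*)$, then $L(\hat\omega_{CV})/L_*\to1$ in probability.*

To compare with Xie et al. (2021), take $\|\mu\|^2\asymp n$. Read their risk as $R(\omega)=E\{L(\omega)\mid\mathcal F\}$ and their leverage condition as applying to $H_s$. The difference $L-R$ is a quadratic polynomial in $\omega$ with $O(S^2)$ centered coefficients, each with standard deviation $O(n^{1/2})$. Hence $\sup_{\mathcal W}|L-R|=O_p(S^2n^{1/2})$, and (1.1) implies $L_*/\xi_n\to1$ in probability.

Their Assumptions 3(iii) and 3(v) give $p_s=O(n^{3/8})$ and $h^s_{ii}=O(p_s/n)$. It follows that $n\bar h^2=O(S^2n^{-1/4})$ and $\sum_sp_s=o(n)$. On this reading, their conditions imply those of both Theorem 1(i) and Theorem 3.

## 4. Examples

The first example shows why the criterion has to change. The second shows why the proviso in Theorem 1(i) cannot simply be removed.

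In both examples all responses are observed, $\widehat W=I$, and the errors are Gaussian. There are $S\to\infty$ mutually orthogonal groups of rank $p_0$, with $\log S=o(p_0)$. By Gaussian concentration and a union bound, $\|H_s\mu\|^2$, $\mu^\top H_sY$ and $\|H_sY\|^2$ are within $o_p(p_0)$ of their means, uniformly in $s$.

**Example 1 (failure of WDCV).** Let $n$ be a power of two and $\sigma=1$. Divide $n/2$ columns of a Hadamard matrix into $S$ equal groups, and let $\mu$ be $(3/n)^{1/2}$ times the sum of these columns. Every leverage equals $h=1/(2S)$, so the delete-one fit of model $s$ is $(H_s-hI)Y/(1-h)$. Put
$$a_s=\|H_sY\|^2=p_0\{4+o_p(1)\},\qquad a_0=\|Y\|^2-\sum_{s=1}^Sa_s=Sp_0\{1+o_p(1)\}.$$
With $t=h\sum_s\omega_s$,
$$\mathrm{WCV}(\omega)=\sum_{s=1}^Sa_s\Big(1-\frac{\omega_s-t}{1-h}\Big)^2+a_0\Big(1+\frac t{1-h}\Big)^2.$$
At $\omega=(1,\ldots,1)^\top$, every partial derivative equals $2p_0\{-2+1+3/4+o_p(1)\}$, uniformly in $s$. These derivatives are negative, so by convexity this vertex is the unique minimizer with probability tending to one.

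Uniformly on $\mathcal W$, we have $L(\omega)=p_0\sum_s(3-6\omega_s+4\omega_s^2)+o_p(n)$. Therefore $L_*=3n/8+o_p(n)$ and
$$L(\hat\omega_{CV})/L_*\to4/3\quad\text{in probability}.$$
In contrast, Theorem 1(ii) applies with $\hat\sigma^2=2a_0/n$.

**Example 2 (unknown variance).** Let the groups span $\mathbb R^n$, let $\sigma^2\in\{1,2\}$, and draw $\mu$ from $N(0,bI)$ with $b=3-\sigma^2$. In either case $Y\sim N(0,3I)$. Uniformly on $\mathcal W$,
$$\frac{L(\omega)}n=\frac23+\frac3S\sum_s(\omega_s-b/3)^2+o_p(1).$$
In particular, $\psi_n=o_p(L_*)$. Since $(x-1/3)^2+(x-2/3)^2\ge1/18$, any weight vector has $S^{-1}\sum_s(\omega_s-b/3)^2\ge1/36$ for at least one value of $b$. For any rule that does not know $\sigma$, one of the two variances therefore gives a loss ratio above $1.1$ with probability at least $1/2-o(1)$.

## 5. Discussion

For the weighted in-sample loss, the cost of choosing nonnegative weights is controlled by the ratio of $\log S$ to the model dimension. In the range of Theorem 2, this ratio determines the worst-case threshold for asymptotic optimality under sub-Gaussian errors.

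The results have several limits. We do not claim sharpness for $S<n^2$, or for the values of $\psi_n$ under 3(b) and 3(c). Groups may be discarded from a fixed list after seeing the responses, but groups assembled by ranking individual predictors against the responses are not covered. The loss is the weighted loss on the respondents, and we prove nothing about prediction at new design points. Heteroscedastic errors are also left open.

## Appendix: Proofs

In Sections A.1 and A.2, probabilities and expectations are conditional on $\mathcal F$. We write $a\lesssim b$ if $a/b$ is bounded above by a constant depending only on $\alpha$ and the constants in the assumptions. The constant $c\le1$ is chosen last. Write $\psi=\psi_n$, $\rho=\rho_n$ and $\phi=\psi/n\le c$.

We use the Hoeffding and Hanson–Wright inequalities (see Rudelson and Vershynin, 2013). If the $f_i$ are independent and centered with $E\exp(f_i^2/\kappa^2)\le2$, then for an absolute constant $c_1>0$, any vector $v$, any matrix $A$ and any $x>0$,
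$$\Pr(|v^\top f|>x)\le2\exp\Big(-\frac{c_1x^2}{\kappa^2\|v\|^2}\Big),$$
$$\Pr(|f^\top Af-Ef^\top Af|>x)\le2\exp\Big[-c_1\min\Big\{\frac{x^2}{\kappa^4\|A\|_F^2},\frac x{\kappa^2\|A\|}\Big\}\Big].$$
If only the fourth moments are bounded, direct expansion gives $\mathrm{var}(f^\top Af)\lesssim\|A\|_F^2$.

### A.1 A uniform bound

Put $w_i=\delta_i/\hat\pi_i$, $y=\widehat W^{1/2}Y$, $\theta=\widehat W^{1/2}\mu$, $e=y-\theta$ and $H=\sum_s\omega_sH_s$. We often omit the argument $\omega$. Then $L=\|Hy-\theta\|^2$. Assumption 1 gives $p_s\le d_s\le p_s/C_0$ and $T\asymp n$. Define
$$\Gamma(\omega)=e^\top Hy-\sigma^2D(\omega),\qquad Z=\|e\|^2+2e^\top\theta.$$
Expanding $\|e-(Hy-\theta)\|^2$ gives
$$\mathrm{RSS}=Z+L-2\Gamma-2\sigma^2D.\tag{A.1}$$

**Lemma 1.** *Under Assumptions 1–3, if $c$ is small enough, the following bounds hold with probability at least $1-\alpha$. First, $\|y\|^2\lesssim n$ and $|Z-\sigma^2T|\lesssim(n\psi)^{1/2}$. Second, simultaneously for all $\omega\in\mathcal W$,*
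$$|\Gamma|\lesssim\{\psi(L+\psi)\}^{1/2},\qquad D\lesssim\{n(L+\psi)\}^{1/2}.\tag{A.2}$$
*Under 3(a) or 3(b), these bounds hold for all $\omega\in[0,\infty)^S$.*

**Proof.** *Step 1: splitting the errors.* In cases (a) and (c), set $f=e$, $g=0$ and $\tau=1$.

In case (b), set $\tau=\rho^{-2/(3m+2)}\ge1$, so that $\tau^{2-m}=\phi$. Let $\mathcal G$ be generated by $\mathcal F$ and the variables $\varepsilon_iI(|\varepsilon_i|>\tau)$. Put $g=E(e\mid\mathcal G)$ and $f=e-g$. The pairs $(f_i,g_i)$ are independent across $i$ and centered, and $Ef_i^2+Eg_i^2=w_i\sigma^2$. Given $\mathcal G$, the $f_i$ remain independent and centered, and $|f_i|\le2\tau C_0^{-1/2}$.

Let $q_i=\Pr(|\varepsilon_i|>\tau)$. Then $q_i\le C_2\phi\le1/2$ for small $c$. Since $E\varepsilon_i=0$, the Cauchy–Schwarz inequality gives
$$\frac{Eg_i^2}{w_i}=E\{\varepsilon_i^2I(|\varepsilon_i|>\tau)\}+\frac{[E\{\varepsilon_iI(|\varepsilon_i|>\tau)\}]^2}{1-q_i}\le2C_2\phi$$
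for every respondent. Thus, in all three cases,
$$|Ef^\top H_sf-\sigma^2d_s|=\sum_ih^s_{ii}Eg_i^2\lesssim\phi d_s.\tag{A.3}$$

In cases (a) and (b) we have $\rho\le1$ and $\tau^4\rho=\phi^{3/2}$. Hence $\psi\ge n\tau^2\rho\ge\tau^2\log2$. The bound $\psi\gtrsim\tau^2\ge1$ also holds in case (c).

By the Markov and Chebyshev inequalities, with probability at least $1-\alpha/2$,
$$\|e\|^2\lesssim n,\quad\|g\|^2\lesssim\psi,\quad|e^\top\theta|\lesssim n^{1/2},\quad|g^\top\theta|\lesssim\psi^{1/2},\quad\big|\|f\|^2-E\|f\|^2\big|\lesssim\tau n^{1/2}.\tag{A.4}$$
These bounds imply the first two assertions, because
$$Z-\sigma^2T=\|f\|^2-E\|f\|^2-E\|g\|^2+2f^\top g+\|g\|^2+2e^\top\theta.$$

*Step 2: fluctuations of the individual models.* Let $\vartheta=\theta+g$, so that $y=\vartheta+f$. With the convention $0/0=0$, define
$$U_s^2=\frac{(f^\top H_s\vartheta)^2}{\|H_s\vartheta\|^2}+\frac{(f^\top H_sf-Ef^\top H_sf)^2}{p_s},\qquad Q(\omega)=\sum_s\omega_sU_s^2.$$

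In cases (a) and (b), apply Hoeffding's inequality to the first term, conditionally on $\mathcal G$ in case (b). Apply the Hanson–Wright inequality to the second term, using $\|H_s\|_F^2=p_s$ and $\|H_s\|=1$. Since $\rho\le1\le\tau$, there is a constant $c_2>0$ such that, for $\lambda\ge1$,
$$\Pr(U_s^2>\lambda^2\tau^4\rho p_s)\le4\exp(-c_2\lambda\rho p_s).$$
If $c_2\lambda\ge1$, the sum of these probabilities over $s$ is at most $4(\sum_se^{-\rho p_s})^{c_2\lambda}=4\cdot2^{-c_2\lambda}$. Choose $\lambda$ so that this is at most $\alpha/2$. Outside the exceptional event, $Q\le\lambda^2\phi^{3/2}D$ on $[0,\infty)^S$.

In case (c), $EU_s^2\lesssim1$. Markov's inequality gives $Q\le\sum_sU_s^2\lesssim S=n\phi^2$ on $\mathcal W$, with probability at least $1-\alpha/2$.

In every case, therefore,
$$Q\lesssim\phi^{3/2}D+n\phi^2.\tag{A.5}$$

*Step 3: control of the weights by the loss.* Work on the event where (A.4) and (A.5) hold. The rest of the argument is deterministic. Put $K=\vartheta^\top H\vartheta=\sum_s\omega_s\|H_s\vartheta\|^2$. Because the weights are nonnegative, the Cauchy–Schwarz inequality and (A.3) give
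$$|f^\top H\vartheta|\le(QK)^{1/2},\qquad|f^\top Hf-\sigma^2D|\lesssim(QD)^{1/2}+\phi D.$$
Substitute these bounds in the identity
$$\Gamma=f^\top H\vartheta+(f^\top Hf-\sigma^2D)+g^\top(Hy-\theta)+g^\top\theta.$$
This yields
$$|\Gamma|\lesssim\{Q(K+D)\}^{1/2}+\phi D+\{\psi(L+\psi)\}^{1/2}.\tag{A.6}$$

Let $V=\{n(L+\psi)\}^{1/2}+|\Gamma|$, and note that $V\ge n\phi^{1/2}$. The identity $\sigma^2D=e^\top(Hy-\theta)+e^\top\theta-\Gamma$ gives $D\lesssim V$. By (A.5), $Q\lesssim\phi^{3/2}V$. Next,
$$K=\vartheta^\top Hy-f^\top H\vartheta\le\|\vartheta\|(\|\theta\|+L^{1/2})+(Q+K)/2.$$
Hence $K\lesssim n+V\lesssim\phi^{-1/2}V$.

Inserting the bounds on $D$, $Q$ and $K$ in (A.6) gives $|\Gamma|\le M_1\phi^{1/2}V$, where $M_1$ does not depend on $c$. Choose $c$ so that $M_1c^{1/2}\le1/2$. Then $V\le2\{n(L+\psi)\}^{1/2}$, and both bounds in (A.2) follow. ∎

### A.2 Proofs of Theorem 1, Corollary 1 and Theorem 3

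We use the following fact for $x,x',a\ge0$ and $b>0$:
$$x\le x'+a(x+b)^{1/2}+a(x'+b)^{1/2}\quad\Longrightarrow\quad x^{1/2}\le x'^{1/2}+a+b^{1/2}.\tag{A.7}$$
To see this, divide $x-x'$ by $(x+b)^{1/2}+(x'+b)^{1/2}$.

**Proof of Theorem 1.** Work on the event of Lemma 1. By (A.1) and (A.2),
$$|\mathrm{RSS}+2\hat\sigma^2D-Z-L|\le a(L+\psi)^{1/2},\qquad a\lesssim\psi^{1/2}+n^{1/2}|\hat\sigma^2-\sigma^2|,$$
uniformly on $\mathcal W$. Comparing the criterion at $\hat\omega_M$ and at $\omega_*$, and applying (A.7), gives (3.3).

For the Rice criterion, (A.1) gives
$$\frac{\mathrm{RSS}}{1-2t}=Z+\frac{L+\Delta}{1-2t},\qquad\Delta=-2\Gamma+2t(Z-\sigma^2T).$$
By Lemma 1,
$$t\lesssim\{(L+\psi)/n\}^{1/2},\tag{A.8}$$
and so $|\Delta|\le a(L+\psi)^{1/2}$ with $a\lesssim\psi^{1/2}$.

Take any $\omega\in\mathcal W$ with $t(\omega)\le1/4$, and put $x'=L(\omega)/\{1-2t(\omega)\}$. Since $0<1-2t(\hat\omega_R)\le1$, the minimizing property of $\hat\omega_R$ gives
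$$L(\hat\omega_R)+\Delta(\hat\omega_R)\le\frac{L(\omega)+|\Delta(\omega)|}{1-2t(\omega)}\le x'+2a(x'+\psi)^{1/2}.$$
Applying (A.7) with $2a$ in place of $a$ proves (3.2).

Finally, $L_*\le L(0)\le C_1n$, so $\psi=o_p(L_*)$ implies $\psi=o_p(n)$. As $\alpha$ is arbitrary, (ii) follows from (3.3), and the convergence in (i) follows from (3.2) evaluated at $\omega_*$. If $L_*=o_p(n)$, then $t(\omega_*)=o_p(1)$ by (A.8). If $\sum_sp_s=o_p(n)$, the same conclusion follows from $t\lesssim\sum_sp_s/n$. ∎

**Proof of Corollary 1.** The size condition implies $\psi=o_p(p_{\min}^2/n)$. In particular $\psi=o_p(n)$, and Lemma 1 applies.

If $L_*>\|\theta\|^2/4$, then $L_*\gtrsim n\ge p_{\min}^2/n$. Otherwise,
$$\|\theta\|/2\le\|H(\omega_*)y\|\le\|y\|\sum_s\omega_{*s},$$
so $\sum_s\omega_{*s}\gtrsim1$. By (A.2), $p_{\min}\lesssim D(\omega_*)\lesssim\{n(L_*+\psi)\}^{1/2}$. In both cases $L_*+\psi\gtrsim p_{\min}^2/n$, which proves the claim. ∎

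**Proof of Theorem 3.** Let $\Lambda_s=\mathrm{diag}\{h^s_{ii}/(1-h^s_{ii})\}$. After multiplication by $\widehat W^{1/2}$, the delete-one fit of model $s$ is $H_sy-\Lambda_s(I-H_s)y$. Put $\nu=\sum_s\omega_s\Lambda_s(I-H_s)y$. Then $\mathrm{WCV}=\|y-Hy+\nu\|^2$, and (A.1) gives
$$\mathrm{WCV}-Z-L=-2\Gamma+2(e^\top\nu-\sigma^2D)-2(Hy-\theta)^\top\nu+\|\nu\|^2.$$
On the event of Lemma 1, $\|\nu\|\le2\bar h\|y\|\lesssim n^{1/2}\bar h$ on $\mathcal W$.

The variable $e^\top\Lambda_s(I-H_s)y$ has mean $\sigma^2\sum_iw_ih^s_{ii}=\sigma^2d_s$ and standard deviation $\lesssim n^{1/2}\max_ih^s_{ii}$. Summing over $s$ and using Markov's inequality gives
$$\sup_{\mathcal W}|e^\top\nu-\sigma^2D|\lesssim n^{1/2}\bar h\le1+n\bar h^2$$
with probability at least $1-\alpha$.

Let $\psi'=(nS)^{1/2}+n\bar h^2$. With probability at least $1-2\alpha$, we obtain $|\mathrm{WCV}-Z-L|\lesssim\{\psi'(L+\psi')\}^{1/2}$ uniformly on $\mathcal W$. The result follows from (A.7). ∎

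### A.3 Proof of Theorem 2

*Step 1: the design.* Put $\eta=1/100$ and
$$q=\min\{p_0,\lfloor\log_2(S/n)\rfloor\},\quad k=\Big\lfloor\frac{\eta n}q\Big(\frac q{p_0}\Big)^{2/3}\Big\rfloor,\quad r=kq,\quad J=\Big\lfloor\frac n{2p_0}\Big\rfloor.$$
Since $S\ge n^2$, we have $q/p_0\asymp\min\{1,\log(2S)/p_0\}$. Since $q\le p_0=o(n)$, for large $n$ we have $k\ge\eta n/(2p_0)\to\infty$ and $J\ge n/(4p_0)$. It follows that
$$r\asymp\bar\psi_n,\qquad r\le\eta n(q/p_0)^{2/3},\qquad k2^q\le S.\tag{A.9}$$
The condition on $p_0$ gives $p_0^2/n=o(r)$.

Choose mutually orthogonal unit vectors $u,u_0$, subspaces $\mathcal E_1,\ldots,\mathcal E_k$ of dimension $q$, and subspaces $\mathcal V_0,\ldots,\mathcal V_{J-1}$ of dimension $p_0-1$. These fit in $\mathbb R^n$ because $2+r+n/2\le n$. Fix an orthonormal basis of each $\mathcal E_j$. For $\zeta\in\{-1,1\}^q$, let $\zeta^{(j)}\in\mathcal E_j$ have coordinates $\zeta$, and put
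$$x_{j,\zeta}=(n^{1/2}/k)u+\zeta^{(j)}.$$
Group $(j,\zeta)$ consists of $x_{j,\zeta}$ and a basis of $\mathcal V_{j\bmod J}$. Repeat groups until there are $S$ of them. Repeated columns may be regarded as distinct predictors, so that the index sets are disjoint.

Let $\mathcal M$ consist of the vectors
$$\mu_z=\sum_{j=1}^kx_{j,z_j}+(B\bar\psi_n)^{1/2}u_0,\qquad z=(z_1,\ldots,z_k)\in\{-1,1\}^r.$$
Then $\|\mu_z\|^2=n+r+B\bar\psi_n$. Every averaged fit is orthogonal to $u_0$, so $L_*\ge B\bar\psi_n$. This proves (i).

*Step 2: the oracle.* Fix $z$ and write $x_j=x_{j,z_j}$. Give each of the $k$ groups $(j,z_j)$ the weight
$$\bar\omega=\frac{\|x_j\|^2}{x_j^\top\mu_z}=\frac{n/k^2+q}{n/k+q}\le\min\Big\{1,\frac1k+\frac rn\Big\},$$
and give all other groups weight zero. The resulting matrix $H$ satisfies $H\mu_z=\sum_jx_j$. Hence
$$L_*\le B\bar\psi_n+\|H\varepsilon\|^2.$$

For $j\ne j'$, the cosine of the angle between $x_j$ and $x_{j'}$ is $(n/k^2)/(n/k^2+q)$. Its product with $\bar\omega$ is at most $1/k$. Each $\mathcal V_l$ is used by at most $1+k/J$ of the chosen groups. Therefore
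$$\begin{aligned}E\|H\varepsilon\|^2=\mathrm{tr}(H^2)&\le1+\bar\omega^2kp_0(1+k/J)\\&\le1+\frac{2p_0}k+\frac{8p_0^2}n+2r\,\frac{p_0}q\Big(\frac rn\Big)^2+8r\Big(\frac{p_0}q\Big)^2\Big(\frac rn\Big)^3.\end{aligned}$$
The first three terms are $o(r)$, since $p_0/k\le2p_0^2/(\eta n)$. By (A.9), the last two sum to at most $(2\eta^2+8\eta^3)r$. For large $n$, the total is at most $3\eta^2r$. Markov's inequality now gives
$$\Pr(L_*\le B\bar\psi_n+r/100)\ge0.97.\tag{A.10}$$

*Step 3: an arbitrary rule.* Draw $z$ uniformly, and write $z_{(1)},\ldots,z_{(r)}$ for its entries. The coordinates of $Y$ in $\mathcal E_1\oplus\cdots\oplus\mathcal E_k$ are independent variables $Y_{(l)}=z_{(l)}+N(0,1)$. The remaining component of $Y$ is independent of these coordinates and of $z$.

Given $Y$ and any randomization used by the rule, the $z_{(l)}$ are independent. Any guess of $z_{(l)}$ is wrong with conditional probability at least $\{1+\exp(2|Y_{(l)}|)\}^{-1}$. These lower bounds are independent and identically distributed, with mean $\Phi(-1)>0.15$. Chebyshev's inequality, applied conditionally and then to the sum of the lower bounds, shows that at least $r/7$ guesses are wrong with probability tending to one. The convergence is uniform over rules.

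Take as guesses the signs of the corresponding coordinates of $\hat\mu(\tilde\omega)$, breaking ties arbitrarily. Each wrong guess contributes at least one to the loss. Thus
$$\Pr\{L(\tilde\omega)\ge B\bar\psi_n+r/7\}\to1.$$
Combining this with (A.10), for large $n$,
$$\frac{L(\tilde\omega)}{L_*}\ge\frac{B\bar\psi_n+r/7}{B\bar\psi_n+r/100}$$
with probability at least $0.9$ under the uniform distribution on $z$. The same probability bound therefore holds for some $z$. Since $r\asymp\bar\psi_n$, the right side is at least $1+c_B$ for some $c_B>0$. This proves (ii). ∎
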